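# Limits of finite-cell constraints in judgment post-stratification

Claude

*Autonomous unpublished manuscript*

**Abstract** Frey and Ozturk determined which values the in-stratum cumulative distribution functions (CDFs) can take at one point when strata are formed by ranking sets of $m$ units. Their constraints concern a partition of the line into two cells. We ask how much is still missed if the exact constraints are imposed on every partition into $k$ cells. For fixed $m\ge3$, we show that the worst-case total variation distance to strata that a ranking can produce has exact order $k^{-2/(m-1)}$. The lower bound holds for every continuous population, even with stochastically ordered strata. If $m$ grows and $k$ is at most a fixed power of $m$, the worst-case distance stays bounded away from zero. The upper bound also limits, at every sample size, how much further constraints can reduce the minimax squared-error risk for the in-stratum CDFs under judgment post-stratification.

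**Keywords** Convexity · Imperfect rankings · Minimax risk · Ranked-set sampling · Total variation

## 1 Introduction

Ranked-set sampling (McIntyre 1952) and judgment post-stratification (JPS; MacEachern et al. 2004) attach to each measured unit its judgment rank in a set of $m$ independent units. The ranks divide the population into $m$ strata. Because the rankings may be wrong, the in-stratum distributions need not be those of order statistics. Ozturk (2007) and Wang et al. (2008) improved the usual estimators by assuming that these distributions are stochastically ordered.

Frey and Ozturk (2011) found restrictions that hold however the units are ranked. They described exactly the possible in-stratum CDF values at a point $t$, and they used the description to improve small-sample estimates. Their result records only which of the two cells $(-\infty,t]$ and $(t,\infty)$ contains a unit. A natural way to strengthen it is to allow $k$ cells of arbitrary shape and to impose every constraint that those cells must satisfy. In this paper, we determine how far that approach can go.

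The closest earlier work concerns reduced-form auctions, with units as bidders and ranks as objects. The theorem of Border (1991) covers our problem when $m=2$, and Zheng (2025) gave a characterization of the same kind for two bidders and any number of objects. For general matching problems, Gopalan et al. (2015) ruled out a computationally tractable characterization unless the polynomial hierarchy collapses. Valenzuela-Stookey (2022) gave necessary conditions that become sufficient after scaling by $1/2$. On the geometric side, Babson and Billera (1998) and Herrmann et al. (2014) studied related polytopes and the rigid point configurations that give their facets. These results do not measure the error left by all $k$-cell constraints together, and we know of no earlier rate for it.

We define the constraints in Sect. 2. In Sect. 3, we show that for fixed $m\ge3$ their error is $O(k^{-2/(m-1)})$. In Sect. 4, we construct strata that attain this order in total variation, and we show that polynomially many cells leave a constant error as $m$ grows. Section 5 gives a consequence for estimation, and Sect. 6 gives our conclusions.

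## 2 The constraints

A *family* is a vector $P=(P_1,\dots,P_m)$ of distributions on the line, with CDFs $F_1,\dots,F_m$. Its *population* is $\mu=\frac1m\sum_iP_i$, with CDF $F$. Throughout, $X,X_1,\dots,X_m$ are independent draws from $\mu$.

We call $P$ *attainable* if there is a random permutation $\pi$, depending on $X_1,\dots,X_m$ in any way, such that $X_{\pi(i)}\sim P_i$ for all $i$. We call $P$ *$k$-consistent* if its image under every Borel map into $\{1,\dots,k\}$ is attainable. By Theorems 1 and 2 of Frey and Ozturk (2011), 2-consistency means that

$$\sum_{i\in I}P_i(A)\le E\min\{|I|,\mathrm{Bin}(m,\mu(A))\}\tag{1}$$

for all $I\subseteq\{1,\dots,m\}$ and all Borel sets $A$. Their estimator uses (1) for half-lines.

We measure failure to be attainable in two ways. The first is the total variation distance

$$\mathrm{dist}(P,P')=\max_i\sup_A|P_i(A)-P_i'(A)|.$$

The second adapts the imperfect-ranking model of Frey and Ozturk. Let $P^\lambda_i=\lambda P_i+(1-\lambda)\mu$, so that $P^\lambda$ mixes $P$ with random ranking, and define

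$$\varepsilon(m,k)=\min\{\varepsilon\in[0,1]:P^{1-\varepsilon}\text{ is attainable for every $k$-consistent }P\}.$$

The minimum exists by Lemma 1 below. Since $\mathrm{dist}(P,P^{1-\varepsilon})\le\varepsilon$, upper bounds on $\varepsilon(m,k)$ and lower bounds on distance apply to both measures.

A *score* is a Borel function $h:\mathbb R\to\mathbb R^m$ with finitely many values. We regard $h_i(x)$ as the reward for giving rank $i$ to a unit with value $x$. For vectors $v^1,\dots,v^m$, let $M(v^1,\dots,v^m)=\max_\pi\sum_iv_i^{\pi(i)}$, and put

$$L_P(h)=\sum_i\int h_i\,dP_i,\qquad \Phi(h)=EM(h(X_1),\dots,h(X_m)).$$

Adding a fixed vector to $h$, or adding one function to all its coordinates, changes $L_P(h)$ and $\Phi(h)$ by the same amount. The following lemma rests on a standard separation argument (see Strassen 1965; Border 1991).

**Lemma 1** *A family $P$ is attainable if and only if $L_P(h)\le\Phi(h)$ for all scores $h$. It is $k$-consistent if and only if this holds for all scores with at most $k$ values. If $g$ is a score with values in $[0,1]^m$ and $P'$ is attainable, with any population, then*

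$$\mathrm{dist}(P,P')\ge\frac{L_P(g)-\Phi(g)}{2m}.\tag{2}$$

*Proof* A ranking is described by the conditional probabilities $w_\pi(X_1,\dots,X_m)$ of the permutations. These form a weakly compact convex subset of $L^2(\mu^m)^{m!}$. The $\mu$-density of stratum $i$ is $\sum_\pi E(w_\pi\mid X_{\pi(i)}=x)$, which is a bounded linear function of $w$. The attainable density vectors thus form a closed convex subset of $L^2(\mu)^m$, and its support function is $\Phi$. The densities of $P$ are bounded by $m$, and scores are dense in $L^2(\mu)^m$. Separation gives the first claim, and applying it to the images of $P$ gives the second.

Let $\tau=\mathrm{dist}(P,P')$. Replacing $P$ by $P'$ changes $L_P(g)$ by at most $m\tau$. It also changes $\Phi(g)$ by at most $m\tau$, since the populations are within $\tau$ and changing one unit changes $M$ by at most 1. This gives (2). □

When $m=2$, we may take $h=(a,0)$ with $a\ge0$. Both $L_P(h)$ and $\Phi(h)$ are then integrals over $t>0$ of their values at the scores $(1\{a>t\},0)$. Thus $\varepsilon(2,2)=0$, as Border's theorem implies. The case $m=3$ is already different.

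*Example 1* On $\{1,2,3\}$, let $P_1=(1,19,7)/27$, $P_2=(7,1,19)/27$, and $P_3=(19,7,1)/27$. The probabilities of each point are a permutation of the order-statistic values $(19,7,1)/27$, so $P$ is 2-consistent. Take $h(1)=(0,0,0)$, $h(2)=(1,0,0)$, and $h(3)=(1,1,0)$, which is a relabeling of Example 16 of Herrmann et al. (2014). Of the 27 equally likely sets, 26 have $M\ge1$ and 16 have $M=2$. Hence $\Phi(h)=42/27$, while $L_P(h)=45/27$. Random ranking gives $27/27$, so $\varepsilon(3,2)\ge1/6$.

## 3 The upper bound

To bound $\varepsilon(m,k)$, we round an arbitrary score to a random score with $k$ values and the same mean. Mean-preserving rounding is familiar from dual quantization (Pagès and Wilbertz 2012). Here $M$ is not smooth and the scores have no common bound, so the grid must be adapted to the score.

For a finite set $\Gamma$ and a point $y$ in its convex hull, let $J_\Gamma(y)=\{y\}$ if $y\in\Gamma$. Otherwise, let $J_\Gamma(y)$ be the closed interval between the two points of $\Gamma$ adjacent to $y$.

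**Lemma 2** *Suppose that $Y$ has finitely many values and $E|Y|\le1$. For each integer $n\ge1$, there is a set $\Gamma$ of at most $3n$ points, with $0\in\Gamma$ and $\min\Gamma<Y<\max\Gamma$, such that the following holds. If $Y'\in J_\Gamma(Y)$ and $E(Y'\mid Y)=Y$, then*

$$E|Y'-s|-E|Y-s|\le\frac{1+|s|}{n^2}\quad\text{for all real }s.$$

*Proof* Put in $\Gamma$ the $2n-1$ points $\pm(n/j-1)$, $j=1,\dots,n$, and two points $\pm H$ with $H>\max\{n,\max|Y|\}$. The measure $A\mapsto E(1+|Y|;\,Y\in A)$ has total mass at most 2. By adding at most $n-1$ of its quantiles, we ensure that every open gap of $\Gamma$ has mass at most $2/n$.

Only a gap $(l,r)$ containing $s$ contributes, because $|\cdot-s|$ is affine on the others. By symmetry, assume that $l\ge0$. Then $\delta=(1+l)^{-1}-(1+r)^{-1}\le1/n$. For $y\in(l,r)$, put $u=\min(y,s)$ and $v=\max(y,s)$. Bounding $|\cdot-s|$ by its chord gives

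$$E(|Y'-s|\mid Y=y)-|y-s|\le\frac{2(u-l)(r-v)}{r-l}=2(1+y)(1+s)\frac{pq}{\delta},$$

where $p=(1+l)^{-1}-(1+u)^{-1}$ and $q=(1+v)^{-1}-(1+r)^{-1}$. Since $p+q\le\delta$, this is at most $(1+y)(1+s)/(2n)$. Integrating over the gap proves the lemma. □

**Theorem 1** *For all $m\ge3$ and $k\ge1$, we have $\varepsilon(m,k)\le18m^7k^{-2/(m-1)}$.*

*Proof* Let $n=\lfloor k^{1/(m-1)}/(3m)\rfloor$. If $n=0$, the bound exceeds 1, so assume that $n\ge1$. Let $P$ be $k$-consistent, and let $h$ be a score. We may assume that every value of $h$ has positive probability, that $h$ takes values in $V=\{v:\sum_iv_i=0\}$, and that $Eh(X)=0$. Then $L_{P^\lambda}(h)=\lambda L_P(h)$. Write $\|v\|=\max_iv_i-\min_iv_i$. Setting aside the trivial case $h=0$, we scale $h$ so that $E\|h(X)\|=1$.

Suppose that $X_1$ gets its best rank and the other units get the remaining ranks in index order. The other units contribute zero on average, so

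$$\Phi(h)\ge E\max_ih_i(X)\ge1/m.\tag{3}$$

We now round $h$. For $i<j$, apply Lemma 2 to $h_i(X)-h_j(X)$ to obtain $\Gamma_{ij}$. Each value $v$ of $h$ lies in the polytope

$$C(v)=\{w\in V:w_i-w_j\in J_{\Gamma_{ij}}(v_i-v_j)\text{ for all }i<j\}.$$

A vertex of $C(v)$ is determined by $m-1$ equations $w_i-w_j=\gamma_{ij}\in\Gamma_{ij}$ whose pairs $\{i,j\}$ form a spanning tree. These polytopes therefore have at most $m^{m-2}(3n)^{m-1}$ vertices in all.

Call $v$ *light* if $\Pr(h(X)=v)\le n^{-2}$. Independently for each light $v$, let $\rho(v)$ be a random vertex of $C(v)$ with mean $v$. For the other values, let $\rho(v)=v$. The number of values of $\rho\circ h$ is at most

$$m^{m-2}(3n)^{m-1}+n^2\le(3mn)^{m-1}\le k.$$

Writing $G^l=h(X_l)$, we obtain from Lemma 1 that

$$L_P(h)=EL_P(\rho\circ h)\le EM(\rho(G^1),\dots,\rho(G^m)).$$

Since $0\in\Gamma_{ij}$, the inequality $v_i\ge v_j$ implies $w_i\ge w_j$ throughout $C(v)$. Thus $\|\cdot\|$ is linear on $C(v)$, and $E\|\rho(v)\|=\|v\|$.

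Let $Z^l=\rho_l(G^l)$, where the $\rho_l$ are independent copies of $\rho$. Given $G^1,\dots,G^m$, the vectors $(Z^l)_l$ and $(\rho(G^l))_l$ have the same distribution unless two units share a light value. Given any one $G^l$, that event has probability at most $\binom m2n^{-2}$. Since $0\le M(v^1,\dots,v^m)\le\sum_l\|v^l\|$ on $V^m$, it follows that

$$L_P(h)\le EM(Z^1,\dots,Z^m)+m\binom m2n^{-2}.\tag{4}$$

Next we replace $G^l$ by $Z^l$ one unit at a time, as in Lindeberg's method. With the other $m-1$ arguments fixed, $M$ has the form $\max_i(v_i+c_i)$, where $c_i$ is the best total for those arguments when rank $i$ is excluded. Moving one unit between ranks $i$ and $j$ shows that $|c_i-c_j|$ is at most the sum of their norms. Hence $E|c_i-c_j|\le m-1$.

The function $\frac12\sum_{i<j}|y_i-y_j|-\max_iy_i$ is convex. Indeed, $\sum_{i<j}\max(y_i,y_j)=\sum_{r=1}^{m-1}S_r(y)$, where $S_r$ is the sum of the $r$ largest coordinates, each $S_r$ is convex, and $S_1$ is the maximum. By Jensen's inequality and Lemma 2, applied conditionally on the other arguments, one replacement increases $EM$ by at most

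$$\frac12\sum_{i<j}E\left\{|Z^l_i-Z^l_j+c_i-c_j|-|G^l_i-G^l_j+c_i-c_j|\right\}\le\frac m2\binom m2n^{-2}.$$

Combining the $m$ replacements with (3) and (4), we find that

$$L_P(h)\le\Phi(h)+\frac{m^4}{2n^2}\le\left(1+\frac{m^5}{2n^2}\right)\Phi(h).$$

By Lemma 1, $P^\lambda$ is attainable for $\lambda=(1+m^5/(2n^2))^{-1}$. Since $n\ge k^{1/(m-1)}/(6m)$, the theorem follows. □

## 4 The lower bounds

Both constructions start from a score $g$ and a ranking that maximizes the total of $g$ in every set, breaking ties at random. Let $Q$ be the resulting family, and let

$$D(h)=\Phi(h)-L_Q(h)$$

be the slack in the constraint for $h$. This is the expected gain from re-ranking the set optimally for $h$. We have $D(g)=0$, but the ties will force scores with few values to have substantial slack. We can then move $Q$ across the constraint for $g$ without violating any $k$-cell constraint.

For fixed $m$, we need the following lemma, which is proved in the appendix. It is a stability result for an additive functional equation, in the spirit of Hyers (1941) and Blum et al. (1993).

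**Lemma 3** *Let $m\ge3$, and let $n$ be a positive multiple of 4. Let $\xi$ be uniform on $B=\{0,\dots,n-1\}^{m-1}\times\{0\}$. Let $u$ be a random vector in $\mathbb R^{m-1}\times\{0\}$, jointly distributed with $\xi$, that takes at most $n^{m-1}/2$ values. Suppose that, for an independent copy $(\xi',u')$ and all $i\ne j$,*

$$nE\left(|u_i-u_j-u_i'+u_j'|;\ \xi_i-\xi_j=\xi_i'-\xi_j'\right)\le\eta.\tag{5}$$

*Then $E|u_1-c|\le1204m^2n\eta$ for some constant $c$.*

**Theorem 2** *For each $m\ge3$, there is a $c_m>0$ with the following property. For every $k\ge1$ and every continuous CDF $F$, there is a $k$-consistent family $P$ with population CDF $F$ such that $F_1\ge\dots\ge F_m$ and*

$$\mathrm{dist}(P,P')\ge c_mk^{-2/(m-1)}\quad\text{for every attainable }P'.$$

*Proof* Let $n$ be the least positive multiple of 4 with $n^{m-1}\ge2k$, so that $n\le6k^{1/(m-1)}$. Let $S$ consist of the points of $\{0,\dots,n-1\}^m$ with at least one zero coordinate. Then $B\subseteq S$ and $|S|\le m|B|$. Define the *anchors* $a^l=ne_l$, where $e_1,\dots,e_m$ are the coordinate vectors.

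Choose a score $g$ such that $g(X)$ equals each anchor with probability $1/(2m)$ and each point of $S$ with probability $1/(2|S|)$. We make a specific choice at the end of the proof. The event $g(X)\in B$ has probability at least $1/(2m)$. Let $\nu$ be the distribution of $X$ given this event.

Rank each set by a uniformly chosen permutation that maximizes the total of $g$. If $a^l$ occurs in the set, then rank $l$ goes to a unit with score $a^l$. Otherwise, a swap would gain $n$ and lose at most $n-1$.

Fix $i\ne j$. With probability at least $(2m)^{-m}$, the scores $\xi=g(X_1)$ and $\xi'=g(X_2)$ lie in $B$ and the other units carry the anchors $a^l$, $l\ne i,j$. The first two units then receive ranks $i$ and $j$. If $\xi_i-\xi_j=\xi_i'-\xi_j'$, their two orders are equally likely.

Let $h$ have at most $k$ values, and put $u_r=h_r(X_1)-h_m(X_1)$ and $u'_r=h_r(X_2)-h_m(X_2)$. On the tie just described, choosing the better order for $h$ gains $|u_i-u_j-u_i'+u_j'|/2$ on average. Thus (5) holds under $\nu\times\nu$ with $\eta=2(2m)^mnD(h)$. Lemma 3 gives a constant $c$ such that

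$$\int|h_1-h_m-c|\,d\nu\le An^2D(h),\qquad A=2408m^2(2m)^m.\tag{6}$$

Let $\sigma=1$ where $g_1\ge n/2$ and $\sigma=-1$ elsewhere, so that $\int\sigma\,d\nu=0$. With $\delta=1/(An^2)$, define

$$dP_1=dQ_1+\delta\sigma\,d\nu,\qquad dP_m=dQ_m-\delta\sigma\,d\nu,$$

and let $P_i=Q_i$ for the other ranks. Considering sets in which $g(X_1)\in B$ and the other units carry all anchors except $a^i$, we see that $Q_i\ge(2m)^{-m}\nu\ge\delta\nu$. Hence $P$ is a family with population $\mu$.

By (6), every score with at most $k$ values satisfies

$$L_P(h)-L_Q(h)=\delta\int\sigma\,(h_1-h_m-c)\,d\nu\le D(h).$$

Thus $P$ is $k$-consistent. On the other hand, $L_P(g/n)-\Phi(g/n)=\delta/4$. The distance bound follows from (2), with $c_m=1/(288mA)$.

It remains to arrange the stochastic ordering. The $\mu$-density of $P_i$ has the form $f_i(g(x))$, where $0\le f_i\le m$ and $f_i$ does not depend on which $g$ was chosen. Since $a^l$ takes rank $l$ whenever it is present,

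$$f_l(a^l)=2m\{1-(1-1/(2m))^m\}>1.$$

By symmetry and the identity $\sum_if_i=m$, there is a $\kappa>0$ such that $f_l(a^l)-f_i(a^l)=\kappa$ whenever $i\ne l$.

We label subintervals of $[0,1]$ and let $g(x)$ be the label of $F(x)$. Put $\gamma=1/(2m(m+1))$. In the first quarter, place $a^1,\dots,a^m$ in order, with lengths $m\gamma,\dots,\gamma$. In the last quarter, place them in the same order, with lengths $\gamma,\dots,m\gamma$. Divide the middle half into $R$ identical blocks, each shared equally among the points of $S$.

As a function of $F(x)$, the difference $F_i(x)-F_{i+1}(x)$ has slope $\kappa$ on $a^i$, slope $-\kappa$ on $a^{i+1}$, and slope zero on the other anchors. It vanishes at 0 and 1. It is therefore nonnegative on the outer quarters and equals $\kappa\gamma$ at both $1/4$ and $3/4$. Its net change on each middle block is then zero, and it moves by at most $m/(2R)$ within a block. Taking $R>m/(2\kappa\gamma)$ proves the theorem. □

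Theorems 1 and 2 give the exact order in $k$, but their constants depend on $m$. The next theorem shows that high accuracy for large sets requires more than polynomially many cells.

**Theorem 3** *For every $a>0$, there are $b>0$ and $m_0$ such that the following holds. If $m\ge m_0$ and $k\le m^a$, then some $k$-consistent family is at distance at least $b$ from every attainable family.*

*Proof* Fix an integer $d>\max(a,1)$. Below, $m$ is large, and $c$ and $C$ denote positive constants depending only on $d$. Let $\ell=\lfloor m/2\rfloor$. Call the ranks $1,\dots,\ell$ *low* and the others *high*.

The population is finite, with three kinds of values, each kind having probability $1/3$. A value is the *blank* $\varnothing$, a uniformly chosen *single* $s\in\{1,\dots,\ell\}$, or a uniformly chosen *list* $x\in\{1,\dots,\ell\}^d$. A unit *requests* the ranks that appear in its value, and $g_i$ is the indicator that it requests rank $i$.

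To rank a set, choose uniformly a maximum matching between units and ranks that they request. Give the remaining ranks to the remaining units uniformly at random. The resulting family $Q$ has $D(g)=0$.

Let $h$ have at most $k$ values. Without increasing that number, normalize $h$ so that $h(\varnothing)=0$ and each vector $h(z)$ averages to zero over the high ranks. For a single $s$, put $w(s)=h_s(s)$. Let $x$ be a uniform list, and let $y$ be uniform among the lists with $h(y)=h(x)$. Then $y$ is also a uniform list. We claim that, with $\eta=CD(h)/m$ and for each $j\le d$,

$$E|h_{x_1}(x)-h_{x_2}(x)|\le\eta,\tag{7}$$

$$E|h_{x_j}(x)-w(x_j)|\le\eta,\tag{8}$$

$$E\left(h_{y_j}(x)^+;\ y_j\notin x\right)\le\eta.\tag{9}$$

For each bound, we exhibit swaps of ranks between disjoint pairs of units. The expected sum of the positive parts of their gains is at most $D(h)$. A unit requests a given rank with probability at most $C/m$. Thus any specified units avoid any specified $d+1$ ranks with probability at least $c$. Given that they do, each is blank with probability at least $1/3$. Let $N_0$ be the number of blanks in the set.

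For (7), call a list unit *isolated* if no other unit requests any of its ranks. Suppose that a unit has value $x$, with $x_1\ne x_2$. Given a set in which it is isolated, it receives $x_1$ while a blank receives $x_2$ with probability at least $N_0/(dm)$. This whole event therefore has probability at least $c$, and swapping the two units gains $h_{x_2}(x)-h_{x_1}(x)$. The same holds with $x_1$ and $x_2$ exchanged. Different isolated units give disjoint swaps, so summing over the $m$ units proves (7).

For (8), call a list unit *blocked* if each of its ranks is requested by exactly one other unit, and that unit is a single. If its value $x$ has $e$ distinct entries, it is blocked with probability at least

$$(m-1)\cdots(m-e)\,(3\ell)^{-e}(1-C/m)^m\ge c.$$

Its component in the request graph then has $e+1$ equally likely maximum matchings, one omitting each unit. The omitted unit receives a given high rank $r$ with probability at least $1/m$. If that unit is the list, swapping it with the single $x_j$ gains

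$$h_{x_j}(x)-w(x_j)-h_r(x)+h_r(x_j).$$

If it is the single $x_j$, swapping the same two units gains the negative of this amount. Different components give disjoint swaps. There are at least $m/2$ high ranks, and the last two terms average to zero over them. Jensen's inequality gives (8).

For (9), let each list unit independently draw $y$ as above, and call $y_j$ its *target*. The target of a random list is uniform on the low ranks. Suppose that a unit has value $x$ and target $s\notin x$. With probability at least $c$, it is blocked and no other unit requests or targets $s$. On this event, $N_0$ has conditional mean at least $(m-1-d)/3$.

Given such a set, the unit receives a specified high rank $r$ while a blank receives $s$ with probability at least $N_0/((d+1)m^2)$. Swapping them gains $h_s(x)-h_r(x)$. These swaps are disjoint because their targets differ. Summing over units and high ranks, and using Jensen's inequality, proves (9).

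By (7) and (8), $E|w(x_1)-w(x_2)|\le3\eta$. Since $x_1$ and $x_2$ are independent, $E|w(x_1)-\bar w|\le3\eta$, where $\bar w=Ew(x_1)$. Hence $E|h_{x_j}(x)-\bar w|\le4\eta$ for every $j$. Since $h(y)=h(x)$, (9) now gives

$$\bar w\Pr(y_j\notin x)\le5\eta.$$

At most $d^d$ lists use only entries of $x$. Summing over the values of $h$, we see that $y$ is such a list with probability at most $kd^d/\ell^d$. This is at most $1/2$ for large $m$, so $\Pr(y_j\notin x)\ge1/(2d)$ for some $j$. Thus $\bar w\le10d\eta$, and

$$mEh_{x_1}(x)\le CD(h).\tag{10}$$

Finally, put $\phi_i(x)=1\{i=x_1\}-1\{i>\ell\}/(m-\ell)$. Leave the probabilities of singles unchanged, and define

$$P_i(x)=Q_i(x)+\delta m\ell^{-d}\phi_i(x),\qquad P_i(\varnothing)=Q_i(\varnothing)-\delta mE\phi_i(x).$$

This preserves the population and the total mass of each stratum. The only probabilities that decrease are $Q_r(x)$ for high $r$, by at most $2\delta\ell^{-d}$, and $Q_i(\varnothing)$ for low $i$, by at most $3\delta$. Blocked units show that $Q_r(x)\ge c\ell^{-d}$. Sets in which nobody requests $i$ show that $Q_i(\varnothing)\ge c$. Thus $P$ is a family for all sufficiently small $\delta>0$, with a threshold depending only on $d$.

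For every normalized score, $L_P(h)-L_Q(h)=\delta mEh_{x_1}(x)$. By (10), $P$ is $k$-consistent if also $\delta\le1/C$. However, $L_P(g)-\Phi(g)=\delta m$. By (2), the theorem holds with $b=\delta/2$. □

## 5 Estimating the in-stratum CDFs

A JPS sample consists of $N$ independent pairs, each made up of a uniform rank $i$ and a measurement from $P_i$. This defines an experiment for any family, attainable or not. Consider the loss

$$\sum_{i=1}^m\int(\hat F_i-F_i)^2\,dW,$$

where $W$ is a probability measure that is fixed or depends only on $\mu$. A point mass gives squared error at a point, and $W=\mu$ gives integrated squared error. Let $R_N$ be the minimax risk over attainable families, and let $R_{N,k}$ be the minimax risk over $k$-consistent families.

**Theorem 4** *For all $m\ge2$, $k\ge1$, and $N\ge1$,*

$$\{1-\varepsilon(m,k)\}^2R_{N,k}\le R_N\le R_{N,k}.$$

*Proof* The second inequality holds because attainable families are $k$-consistent. For the first, put $\lambda=1-\varepsilon(m,k)$, which we may assume is positive. Given a sample from a $k$-consistent $P$, independently replace each rank by a fresh uniform rank with probability $1-\lambda$. The result is a JPS sample from the attainable family $P^\lambda$, which has the same population.

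Apply any estimator $(\hat G_1,\dots,\hat G_m)$ to the new sample. Let $\hat G$ be the average of its components, and put $\hat F_i=\hat G+(\hat G_i-\hat G)/\lambda$. If $e_i=\hat G_i-\lambda F_i-(1-\lambda)F$ and $\bar e$ is the average of the $e_i$, then

$$\sum_i(\hat F_i-F_i)^2=m\bar e^2+\lambda^{-2}\sum_i(e_i-\bar e)^2\le\lambda^{-2}\sum_ie_i^2.$$

Averaging over the added randomness cannot increase the risk. Integrating, taking expectations, and optimizing proves the theorem. □

Thus, for fixed $m\ge3$, all constraints beyond those on $k$ cells reduce the minimax risk by a fraction that is $O(k^{-2/(m-1)})$, uniformly in the sample size.

## 6 Conclusions and possible extensions

When $m=2$, the constraints of Frey and Ozturk are complete once they are applied to all events. When $m\ge3$, no fixed number of cells gives a complete description, even under stochastic ordering. The worst-case error left by $k$ cells has order $k^{-2/(m-1)}$, whether it is measured in total variation or by the proportion of random ranking needed to restore attainability. For set sizes three, four, and five, the orders are $k^{-1}$, $k^{-2/3}$, and $k^{-1/2}$.

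Our constants are too crude to give numerical guidance for small $k$, and even the exact value of $\varepsilon(3,2)$ would be of interest. The lower bounds concern total variation. They do not establish the same order for the uniform distance between CDFs, nor do they show that the risk comparison in Theorem 4 is sharp. We leave both questions open.

## 7 Appendix: Proof of Lemma 3

We first show that $u$ is close to an affine function of $\xi$. We then use the limit on its number of values to show that the slope is small.

For $i<m$, let $\alpha_i(s)=E(u_i\mid\xi_i=s)$. Taking $j=m$ in (5) and using Jensen's inequality gives

$$E|u_i-\alpha_i(\xi_i)|\le\eta.\tag{11}$$

For distinct $i,j<m$, the event in (5) has conditional probability at most $1/n$ given either copy. By (11), replacing all four $u$-terms by the corresponding $\alpha$-terms raises the bound to at most $5\eta$. Write $\Delta_v\alpha(s)=\alpha(s+v)-\alpha(s)$ and

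$$T_{ij}(v)=\sum_{0\le s,t<n-v}|\Delta_v\alpha_i(s)-\Delta_v\alpha_j(t)|.$$

The resulting inequality says that $\sum_{v=1}^{n-1}T_{ij}(v)\le\frac52\eta n^3$. The triangle inequality gives $T_{11}\le2T_{21}$. With $T=\sum_{i<m}T_{i1}$ and $\theta=m\eta$, we therefore have

$$\sum_{v=1}^{n-1}T(v)\le\tfrac52\theta n^3.$$

Choose an integer $q\in(n/4,n/2]$ with $T(q)\le10\theta n^2$. Define $b$ so that $bq$ is the average of $\Delta_q\alpha_1(t)$ over $0\le t<n-q$, and put $\beta_i(s)=\alpha_i(s)-bs$. Replacing each $\alpha_i$ by $\beta_i$ leaves $T$ unchanged. Averaging over $t$ gives

$$\sum_{s<n-q}|\Delta_q\beta_i(s)|\le\frac{T(q)}{n-q}\le20\theta n.\tag{12}$$

For $s<n/2$, let $A_i(s)=q^{-1}\sum_{v=0}^{q-1}\beta_i(s+v)$. Its successive differences are $\Delta_q\beta_i(s)/q$, so $|A_i(s)-A_i(0)|\le80\theta$ by (12). Let $\gamma$ be the average of $\Delta_v\beta_1(t)$ over $0\le t<n/2$ and $0\le v<q$. Then

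$$\sum_{s<n/2}|A_i(s)-\beta_i(s)-\gamma|\le\frac2{nq}\sum_vT(v)\le20\theta n.$$

With $c_i=A_i(0)-\gamma$, it follows that $\sum_{s<n/2}|\beta_i(s)-c_i|\le60\theta n$.

At most four consecutive blocks of length $q$ cover $\{0,\dots,n-1\}$. The sum of $|\beta_i-c_i|$ is at most $60\theta n$ on the first block and, by (12), at most $80\theta n$ on each of the others. Together with (11), this gives

$$E|u_i-b\xi_i-c_i|\le301\theta,\qquad i<m.\tag{13}$$

Put $c_m=0$ and $\mathbf c=(c_1,\dots,c_m)$. If $b\ne0$, each value of $u$ is at sup-norm distance less than $|b|/2$ from at most one of the points $bx+\mathbf c$, $x\in B$. Since $u$ has at most $|B|/2$ values, $\max_i|u_i-b\xi_i-c_i|\ge|b|/2$ with probability at least $1/2$. Thus (13) implies $|b|\le1204m\theta$, and

$$E|u_1-c_1|\le301\theta+(n-1)|b|\le1204m^2n\eta.$$

This proves the lemma. □
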